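\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Size-free convergence rates of the regularized Jacobi iteration
for electric vehicle charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the regularized Jacobi iteration of Deori, Margellos and Prandini
for charging a fleet of electric vehicles. We ask how good its $k$-th iterate is
when neither the number of vehicles nor the number of time slots is bounded.
Under their condition on the regularization coefficient, we first show that the
peak price never increases and is within $O(k^{-1/2})$ of its optimal value. The
constant does not depend on the fleet, the horizon, the background demand or the
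tariff. We then show that, for tariffs of bounded spread, the cost per vehicle
and slot converges as $O(k^{-4/3})$, which improves on the known $O(1/k)$, and
that the mean square error of the schedules is $O(k^{-1/3})$. With $T$ slots,
the peak error is also $O((\log T/k)^{2/3})$. Two explicit families of fleets
show that none of the four exponents can be improved.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} charging schemes let a fleet of electric vehicles
fill the overnight valley in demand while each vehicle keeps its constraints to
itself. In the regularized Jacobi scheme of Deori, Margellos and Prandini
\cite{DMP}, an operator broadcasts the total demand. All vehicles then
re-optimize their schedules in parallel, paying a quadratic penalty for the
change. If the penalty exceeds an explicit threshold, the iterates converge to a
minimizer of the total cost.

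The simulations in \cite{DMP} reach comparable accuracy after thirty iterations
with $100$ and with $1000$ vehicles. This suggests asking what $k$ iterations
guarantee for \emph{every} fleet and \emph{every} time resolution. The question
is most delicate for the peak. A single overloaded slot in a long horizon hardly
affects the cost, so a cost estimate says little about it. We determine the
worst-case order of the error in the peak, in the cost and in the schedules.

\subsection{Related work}
Two kinds of rate are available for this iteration. The first is sublinear. For
a flat tariff the iteration is the projected gradient scheme of Gan, Topcu and
Low \cite{GTL}. Zhang, Kekatos and Giannakis \cite{ZKG} record the rate $O(1/k)$
in cost, both for this scheme and for a Frank--Wolfe alternative.

The second kind is geometric, with constants that deteriorate with the size of
the problem. Banjac, Margellos and Goulart \cite{BMG} give conditions for linear
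convergence of the regularized Jacobi algorithm. The constraint set of a vehicle
is a base polytope, so the analysis of alternating projections by Nishihara,
Jegelka and Jordan \cite{NJJ} also applies to flat tariffs. As sharpened by Ene,
Nguyen and V\'egh \cite{ENV}, it gives a time constant $O(mT^2)$ for $m$
vehicles and $T$ slots. Beaude et al.\ \cite{BBGJO} treat exactly the present
constraints, and their time constant is also linear in $m$. We know of no
earlier bound on the peak that is uniform in $m$ and $T$, and of no uniform cost
bound for this iteration better than $O(1/k)$.

Several of our tools are borrowed. It is classical that the optimal load is
minimal in the majorization order \cite{Fujishige,Tamir}; see \cite{BDK} for a
recent study of online water-filling in that order. Our potential combines the
concave-curve method of Lov\'asz and Simonovits \cite{LS} with smoothing of a
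maximum \cite{Nesterov}. As in spectral profile arguments \cite{GMT}, it
measures the spread of a density by its $L^2$ norm. The new ingredient is a
bounded regularizer built from the unused charging capacities of the vehicles.
Lemma~\ref{lem:eb} is a fractional, bipartite form of a known estimate for
acyclic flows \cite{ET,KL}, and has a relative in discrete tomography
\cite{vanDalen}. Deriving a rate from such an error bound is standard
\cite{BNPS}. The example of Section~\ref{sec:ramp} has the scaling of
one-dimensional quadratically regularized transport \cite{GN}.

\subsection{Contributions of this work and organization of the paper}
All results concern the unmodified iteration of \cite{DMP}.
\begin{enumerate}
\item We show that the peak price, and every average of the highest prices,
decreases monotonically and has error $O(k^{-1/2})$ with an absolute constant.
\item We obtain the rates $k^{-4/3}$ for the cost and $k^{-1/3}$ for the mean
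square error of the schedules, uniformly in $m$ and $T$.
\item We show that the exponent for the peak becomes $2/3$ if a logarithmic
dependence on $T$ is allowed.
\item We prove that the bounds in 1) and 2) are attained up to constant factors,
and the bound in 3) up to its logarithmic factor.
\end{enumerate}

Section~\ref{sec:form} describes the problem and the algorithm.
Section~\ref{sec:main} states and proves the bound on the peak.
Section~\ref{sec:ext} gives the other upper bounds, whose proofs are in the
Appendix. Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:concl} lists what remains open.

\section{Decentralized problem formulation}\label{sec:form}
\subsection{Problem statement}
The charging problem of \cite[Section V]{DMP}, with slots $t=1,\dots,T$, is
\[
\mathcal P:\quad \min_{x\in X}\ f(x)=\frac1m\sum_{t=1}^T p(t)
\Big(d(t)+\sum_{i=1}^m x^i(t)\Big)^2,
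\]
where $X=X^1\times\dots\times X^m$ and
\[
X^i=\Big\{x^i\in\mathbb R^T:\ \sum_t x^i(t)=\gamma^i,\quad
\underline x^i(t)\le x^i(t)\le\overline x^i(t)\ \text{ for all }t\Big\}.
\]
Here $x^i$ is the schedule of vehicle $i$, $\gamma^i$ is its energy request, $d$
is the background demand and $p$ is the tariff.

\begin{assumption}\label{as:data}
We have $m\ge2$ and $X\ne\emptyset$. The tariff is positive with
$\max_tp(t)=1$, and $\overline x^i(t)-\underline x^i(t)\le1$ for all $i,t$.
\end{assumption}

The two normalizations only fix the units of price and power. No assumption is
made on $d$. The demand per vehicle and the price are
\[
y(t)=\frac1m\Big(d(t)+\sum_ix^i(t)\Big),\qquad \pi(t)=p(t)y(t).
\]
Since $f=m\sum_tp(t)y(t)^2$ is strictly convex in $y$, all minimizers have the
same demand $y^*$ and price $\pi^*$. We write $X^*$ for the set of minimizers
and $f^*$ for the optimal value. We also put
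\[
\kappa=\frac1T\sum_t\frac1{p(t)}\ge1,
\]
so that $\kappa=1$ for a flat tariff.

\subsection{Regularized Jacobi algorithm}
Starting from any $x_0\in X$, all vehicles compute in parallel
\begin{equation}\label{eq:alg}
x^i_{k+1}=\arg\min_{z\in X^i}\big\{f(z,x_k^{-i})+c\|z-x_k^i\|^2\big\},
\end{equation}
where $x_k^{-i}$ collects the schedules of the other vehicles. The demand and
price of $x_k$ are denoted by $y_k$ and $\pi_k$.

\begin{assumption}\label{as:c}
The regularization coefficient satisfies $c\ge(m-1)/m$. Equivalently,
$\eta:=(c+1/m)^{-1}$ lies in $(0,1]$.
\end{assumption}

For $\mathcal P$, the number $(m-1)/m$ is the threshold $\lambda^{\max}_{Q_z}$
of \cite[Theorem 1]{DMP}. We allow equality, which gives $\eta=1$.

Put $h(t)=c+p(t)/m$. The increment $\delta^i=x^i_{k+1}-x^i_k$ minimizes
$\sum_t\big(2\pi_k(t)\delta(t)+h(t)\delta(t)^2\big)$ over $X^i-x_k^i$. Hence the
energy constraint has a multiplier $\mu^i\in\mathbb R$, depending on $k$, such
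that
\begin{equation}\label{eq:kkt}
\delta^i(t)\ \text{ is the projection of }\ \frac{\mu^i-\pi_k(t)}{h(t)}\
\text{ on }\ \big[\underline x^i(t)-x_k^i(t),\ \overline x^i(t)-x_k^i(t)\big].
\end{equation}

\section{Main convergence result}\label{sec:main}
Partition $\Omega=[0,\kappa T)$ into intervals $J_t$ of length $1/p(t)\ge1$, and
regard a price profile as the step function equal to $\pi(t)$ on $J_t$. For a
step function $g$ on $\Omega$, let $g\dn$ be its non-increasing rearrangement
and $\|g\|$ its $L^2$ norm. Define
\[
A_a(g)=\frac1a\int_0^ag\dn,\qquad 0<a\le\kappa T.
\]
Then $A_1(\pi)=\max_t\pi(t)$ is the peak price. For a flat tariff and an integer
$a$, $A_a(\pi)$ is the mean of $y$ over the $a$ busiest slots.

\begin{thm}\label{thm:peak}
Under Assumptions \ref{as:data} and \ref{as:c}, for every $a\in(0,\kappa T]$ the
sequence $A_a(\pi_k)$ is non-increasing, and for all $k\ge1$
\[
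A_a(\pi_k)-A_a(\pi^*)\le\frac{120}{\sqrt{\eta k}}.
\]
In particular, $\max_t\pi_k(t)-\max_t\pi^*(t)\le120/\sqrt{\eta k}$.
\end{thm}

Replacing $(x,d)$ by $(-x,-d)$ gives the corresponding statement for the lowest
prices, that is, for the bottom of the valley.

The proof uses the \emph{headroom} of vehicle $i$,
\[
H_i=\sum_t\big(\overline x^i(t)-x_k^i(t)\big)=\sum_t\overline x^i(t)-\gamma^i,
\]
which does not depend on $k$. Informally, suppose that a peak is $a$ slots wide.
A vehicle with $H_i\ll a$ can remove little of it. A vehicle with $H_i\gg a$ has
room in many slots outside it. Thus each vehicle is a bottleneck only for peaks
of width comparable to $H_i$. This is what allows us to avoid paying for all
$\log T$ possible scales.

\subsection{Preliminary results}
\subsubsection{Majorization}
Write $g'\prec g$ if $\int g'=\int g$ and $A_a(g')\le A_a(g)$ for all $a$. We
use the following classical facts.

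\begin{proposition}[\cite{MOA,BS}]\label{prop:maj}
Let $g,g',\omega$ be step functions on $\Omega$.
\begin{enumerate}
\item $g'\prec g$ if and only if $\int\varphi(g')\le\int\varphi(g)$ for all
convex $\varphi:\mathbb R\to\mathbb R$.
\item $\int\omega g\le\int\omega\dn g\dn$, with equality after a suitable
rearrangement of $\omega$.
\item If $g'\prec g$, then $\int\omega\dn(g')\dn\le\int\omega\dn g\dn$.
\end{enumerate}
\end{proposition}

By part 1), the set $\{g':g'\prec g\}$ is convex and contains the function
obtained by averaging $g$ over each $J_t$. It also contains every
\emph{leveling} of $g$, by which we mean a function with the same integral that
lies pointwise between $g$ and a constant $\mu$. To see this, subtract from
$\varphi$ a supporting line at $\mu$; then $\varphi(g')\le\varphi(g)$ pointwise.

\subsubsection{One iteration as an average of levelings}
For each $t$, fix an interval $J_t'\subseteq J_t$ of length
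\[
\alpha_t=\frac1{\eta h(t)}=\frac{c+1/m}{c+p(t)/m}\in\Big[1,\frac1{p(t)}\Big].
\]
Fix $k$. Let $z^i$ be equal to $\pi_k(t)+h(t)\delta^i(t)$ on $J'_t$ and to
$\pi_k(t)$ on $J_t\setminus J_t'$. Put
\[
\hat\pi=(1-\eta)\pi_k+\frac\eta m\sum_iz^i,\qquad
U^i=\{t:x^i_{k+1}(t)>\underline x^i(t)\},\qquad
V^i=\{t:x^i_{k+1}(t)<\overline x^i(t)\}.
\]

\begin{lemma}\label{lem:step}
Under Assumptions \ref{as:data} and \ref{as:c}:
\begin{enumerate}
\item $z^i\le\mu^i$ on $J_t'$ for $t\in U^i$, and $z^i\ge\mu^i$ on $J_t'$ for
$t\in V^i$;
\item $z^i\prec\pi_k$;
\item $\pi_{k+1}(t)$ is the average of $\hat\pi$ over $J_t$, and
$\pi_{k+1}\prec\pi_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1) follows from \eqref{eq:kkt}. The interval in \eqref{eq:kkt} contains
zero, so $z^i$ lies between $\pi_k$ and $\mu^i$. Moreover
$\int_{J_t}(z^i-\pi_k)=\delta^i(t)/\eta$ and $\sum_t\delta^i(t)=0$. Thus $z^i$
is a leveling of $\pi_k$, which gives 2). Finally,
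\[
\int_{J_t}\hat\pi=y_k(t)+\frac1m\sum_i\delta^i(t)=y_{k+1}(t)
=\int_{J_t}\pi_{k+1},
\]
so $\pi_{k+1}\prec\hat\pi\prec\pi_k$.
\end{proof}

Fix $x^*\in X^*$ and put $F^i=x^i_{k+1}-x^{*i}$. Then
\begin{equation}\label{eq:F}
\sum_tF^i(t)=0,\quad |F^i(t)|\le1,\quad \{F^i>0\}\subseteq U^i,\quad
\{F^i<0\}\subseteq V^i,\quad \sum_t|F^i(t)|\le2H_i,\quad |V^i|\ge H_i .
\end{equation}
For the last two inequalities, note that $\overline x^i-x^i_{k+1}$ has sum
$H_i$, takes values in $[0,1]$, has support $V^i$, and dominates the negative
part of $F^i$.

\subsubsection{The potential}
A \emph{density} is a non-negative step function with integral one. For $\xi>0$
define
\[
\Psi(\xi)=\frac1m\sum_j\frac{w_j}{1+w_j},\qquad
w_j=w_j(\xi)=\xi^{1/2}H_j^{1/4}.
\]
The function $\Psi$ is non-decreasing and concave, with values in $[0,1]$.
Differentiation and the inequality $(\frac12+w)(2+w)\ge(1+w)^2$ give
\begin{equation}\label{eq:Psi}
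\xi\Psi'(\xi)=\frac1{2m}\sum_j\frac{w_j}{(1+w_j)^2},\qquad
\Psi(\xi)-\xi\Psi'(\xi)\ge\frac1m\sum_j\frac{w_j}{2+w_j}.
\end{equation}
Fix $\theta\in(0,1]$ and set
\[
\Lambda(\omega)=\int\omega\dn(\pi^*)\dn,\qquad
\Phi(g)=\sup_{\omega\text{ a density}}
\Big\{\int\omega g-\Lambda(\omega)-\theta\Psi(\|\omega\|)\Big\},\qquad
\Phi_k=\Phi(\pi_k).
\]
By Proposition~\ref{prop:maj}, both $\Lambda$ and $\Phi$ are non-decreasing with
respect to $\prec$. Moreover,
\begin{equation}\label{eq:sandwich}
A_a(\pi_k)-A_a(\pi^*)\le\Phi_k+\theta,\qquad \Phi_0\le1 .
\end{equation}
For the first inequality, take $\omega$ uniform on a set of measure $a$ where
$\pi_k$ is largest. For the second, use $\Lambda(\omega)\ge\int\omega\pi^*$ and
$\pi_0-\pi^*\le1$.

The next lemma bounds the decrease of the potential due to one vehicle.

\begin{lemma}\label{lem:gain}
Let Assumptions \ref{as:data} and \ref{as:c} hold, and let $\omega$ be a density
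with constant value $\omega(t)$ on each $J_t$. Put $\xi=\|\omega\|$,
$w_j=w_j(\xi)$ and
\[
q_i=\Big(\sum_t\omega(t)F^i(t)\Big)_+,\qquad
\mathcal S=\{i:q_i>0,\ w_i\le3\},\qquad \mathcal L=\{i:q_i>0,\ w_i>3\}.
\]
Then $\int\omega z^i-\Lambda(\omega)-\theta\Psi(\xi)\le\Phi_k-\theta D_i$, where
$D_i=0$ if $q_i=0$, and
\[
D_i=\xi\Psi'(\xi)\frac{q_i^2}{4w_i^4}\quad(i\in\mathcal S),\qquad
D_i=\frac{q_i}{20m}\sum_{j\in\mathcal L:\,w_j\le w_i}q_j\quad(i\in\mathcal L).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:step}, $\Phi(z^i)\le\Phi_k$. This settles the case $q_i=0$.
Let $q_i>0$, so that $H_i>0$ by \eqref{eq:F}.

1) \emph{Leveling the density.} By the intermediate value theorem there is
$\nu\in[0,\max\omega]$ with
\[
M:=\sum_{t\in U^i}\alpha_t(\omega(t)-\nu)_+
=\sum_{t\in V^i}\alpha_t(\nu-\omega(t))_+ .
\]
Let $C=\{t\in U^i:\omega(t)>\nu\}\cup\{t\in V^i:\omega(t)<\nu\}$. Let $\omega'$
equal $\nu$ on $\bigcup_{t\in C}J_t'$ and $\omega$ elsewhere. Then $\omega'$ is
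a density and a leveling of $\omega$, so $\Lambda(\omega')\le\Lambda(\omega)$.
By Lemma~\ref{lem:step}, $(\omega-\omega')(z^i-\mu^i)\le0$ pointwise. Since
$\int(\omega-\omega')=0$, we obtain
\begin{equation}\label{eq:swap}
\int\omega z^i-\Lambda(\omega)\le\int\omega'z^i-\Lambda(\omega').
\end{equation}
By \eqref{eq:F}, $q_i=\sum_t(\omega(t)-\nu)F^i(t)$, and only the terms with
$t\in C$ can be positive. Using $\alpha_t\ge1$, \eqref{eq:F} and the
Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:q}
q_i\le2M,\qquad q_i^2\le2H_i\|\omega-\omega'\|^2 .
\end{equation}

2) \emph{The case $i\in\mathcal S$.} We have $\omega'=\nu$ wherever
$\omega'\ne\omega$, so $\int\omega'(\omega-\omega')=0$. Hence
$\xi^2-\|\omega'\|^2=\|\omega-\omega'\|^2$, and \eqref{eq:q} gives
$\xi-\|\omega'\|\ge q_i^2/(4\xi H_i)$. By concavity and $w_i^4=\xi^2H_i$,
\[
\Psi(\|\omega'\|)\le\Psi(\xi)-\Psi'(\xi)\big(\xi-\|\omega'\|\big)
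\le\Psi(\xi)-D_i .
\]
The right-hand side of \eqref{eq:swap} is at most
$\Phi_k+\theta\Psi(\|\omega'\|)$, which proves the claim.

3) \emph{The case $i\in\mathcal L$.} Split $\omega'$ into
$\omega_1=\min(\omega',\nu)$ and $\omega_2=(\omega'-\nu)_+$. Both are
non-decreasing functions of $\omega'$, so
$\Lambda(\omega')=\Lambda(\omega_1)+\Lambda(\omega_2)$. Let $b=\int\omega_1$.
Since $\omega_1=\nu$ on $J_t'$ for every $t\in V^i$,
\[
b\ge\nu\sum_{t\in V^i}\alpha_t\ge\max\{M,\nu H_i\}.
\]
Thus $b\ge q_i/2>0$ and $\|\omega_1/b\|^2\le\nu/b\le1/H_i$. Testing $\Phi(z^i)$
with the density $\omega_1/b$ gives
\[
\int\omega_1z^i-\Lambda(\omega_1)\le b\,\Phi_k+\theta b\,\Psi(H_i^{-1/2}).
\]
Next test with $\omega_2/(1-b)$, bound $\Psi$ by its tangent at $\xi$, and use
$\|\omega_2\|\le\|\omega'\|\le\xi$. This gives
\[
\int\omega_2z^i-\Lambda(\omega_2)\le(1-b)\Phi_k
+\theta(1-b)\big(\Psi(\xi)-\xi\Psi'(\xi)\big)+\theta\xi\Psi'(\xi),
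\]
which also holds if $b=1$, when $\omega_2=0$. Adding the two bounds, the
right-hand side of \eqref{eq:swap} is at most
$\Phi_k+\theta\Psi(\xi)-\theta b\,\Gamma$, where by \eqref{eq:Psi}
\[
\Gamma:=\Psi(\xi)-\xi\Psi'(\xi)-\Psi(H_i^{-1/2})
\ge\frac1m\sum_j\Big(\frac{w_j}{2+w_j}-\frac{w_j}{w_i+w_j}\Big).
\]
Every term is non-negative because $w_i>3$. The terms with $3<w_j\le w_i$ are at
least $\frac35-\frac12=\frac1{10}$. Finally $q_j\le\sum_t\omega(t)\le1$, so
$b\,\Gamma\ge D_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peak}}
Monotonicity is part 3) of Lemma~\ref{lem:step}. For the rate, note that
averaging a density over each $J_t$ preserves $\int\omega\pi_{k+1}$ and
increases neither $\Lambda(\omega)$ nor $\|\omega\|$. Hence $\Phi_{k+1}$ is the
supremum of
\[
\phi(\omega)=\int\omega\pi_{k+1}-\Lambda(\omega)-\theta\Psi(\|\omega\|)
\]
over the densities considered in Lemma~\ref{lem:gain}. Fix such a density. Since
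$\int\omega\pi_{k+1}=\int\omega\hat\pi$, that lemma and the definition of
$\Phi_k$ give
\begin{equation}\label{eq:dec}
\phi(\omega)\le\Phi_k-\frac{\eta\theta}m\sum_iD_i .
\end{equation}

Put $Q_{\mathcal S}=\frac1m\sum_{i\in\mathcal S}q_i$ and
$Q_{\mathcal L}=\frac1m\sum_{i\in\mathcal L}q_i$. For $0\le w\le3$ we have
$w^4\le432\,w/(1+w)^2$. By \eqref{eq:Psi}, therefore,
$\frac1m\sum_{i\in\mathcal S}w_i^4\le864\,\xi\Psi'(\xi)$, and the
Cauchy--Schwarz inequality yields
\[
\frac1m\sum_{i\in\mathcal S}D_i\ge\frac{Q_{\mathcal S}^2}{3456}.
\]
The pairs with $w_j\le w_i$ account for at least half of
$\sum_{i,j\in\mathcal L}q_iq_j$, so
\[
\frac1m\sum_{i\in\mathcal L}D_i\ge\frac{Q_{\mathcal L}^2}{40}.
\]
The sum of these two lower bounds is at least
$(Q_{\mathcal S}+Q_{\mathcal L})^2/3496$. On the other hand,
\[
Q_{\mathcal S}+Q_{\mathcal L}\ge\sum_t\omega(t)\big(y_{k+1}(t)-y^*(t)\big)
=\int\omega(\pi_{k+1}-\pi^*)\ge\phi(\omega).
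\]
Substituting in \eqref{eq:dec} and taking the supremum over $\omega$, we obtain
\[
\Phi_{k+1}+\beta\,(\Phi_{k+1})_+^2\le\Phi_k,\qquad \beta=\eta\theta/3496 .
\]

Suppose that $\Phi_k>0$. Then $\Phi_j\in(0,1]$ for $j\le k$, and for $j<k$
\[
\frac1{\Phi_{j+1}}-\frac1{\Phi_j}\ge\frac\beta{1+\beta\Phi_{j+1}}
\ge\frac{\eta\theta}{3600}.
\]
Hence $\Phi_k\le3600/(\eta\theta k)$, and this is trivially true if
$\Phi_k\le0$. By \eqref{eq:sandwich},
\[
A_a(\pi_k)-A_a(\pi^*)\le\theta+\frac{3600}{\eta\theta k}.
\]
If $\eta k\ge3600$, take $\theta=60/\sqrt{\eta k}$. Otherwise the theorem
follows from $\pi_k-\pi^*\le1$. \qed

\subsection{Connection with gradient algorithms}
For a flat tariff, \eqref{eq:kkt} says that $x^i_{k+1}$ is the Euclidean
projection of $x_k^i-\eta y_k$ on $X^i$. If also $\eta=1$, this is the method of
alternating projections between $X$ and the affine space $\{y=0\}$. Our results
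therefore apply to both methods on $\mathcal P$.

The usual gradient estimate, which is \eqref{eq:restart} below with $j=0$, gives
$f(x_k)-f^*\le mT/(\eta k)$. It bounds the error in the peak only by
$\sqrt{T/(\eta k)}$. Theorem~\ref{thm:peak} removes the dependence on $T$
entirely.

\section{Extension to the cost, the schedules and moderate horizons}
\label{sec:ext}
For $x\in X$, define the cost gap per vehicle and slot, the mean demand error
and the mean square distance to optimality by
\[
\Delta(x)=\frac{f(x)-f^*}{mT},\qquad e(x)=\frac1T\sum_t|y(t)-y^*(t)|,\qquad
\rho(x)=\frac{\dist(x,X^*)^2}{mT}.
\]
They are linked by an error bound in which $m$ and $T$ do not appear. The three
results of this section are proved in the Appendix.

\begin{lemma}\label{lem:eb}
Under Assumption \ref{as:data}, every $x\in X$ satisfies $\rho(x)^2\le2e(x)$ and
$e(x)^2\le\kappa\Delta(x)$.
\end{lemma}

\begin{thm}\label{thm:cost}
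Under Assumptions \ref{as:data} and \ref{as:c}, the iterates converge to some
$x_\infty\in X^*$, and for all $k\ge1$
\[
\Delta(x_k)\le\frac{7\kappa^{1/3}}{(\eta k)^{4/3}},\qquad
\frac{\|x_k-x_\infty\|^2}{mT}\le\frac{19\kappa^{1/3}}{(\eta k)^{1/3}}.
\]
\end{thm}

In particular, the mean demand error is $O(k^{-2/3})$. The peak has the same
rate, up to a logarithm of the horizon.

\begin{thm}\label{thm:log}
There is an absolute constant $C$ such that, under Assumptions \ref{as:data} and
\ref{as:c}, for all $k\ge1$
\[
\max_t\pi_k(t)-\max_t\pi^*(t)\le
C\Big(\frac{\ln(16\kappa T)}{\eta k}\Big)^{2/3}.
\]
\end{thm}

\section{Fleets that attain the bounds}\label{sec:lower}
In this section the tariff is flat, so that $\pi=y$ and $h=1/\eta$. The
coefficient $c$ is any number satisfying Assumption~\ref{as:c}.

\subsection{Charging windows of doubling length}
Let $m\ge3$ and $g=1/(4m^2)$. Divide the horizon into consecutive blocks
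$B_0,\dots,B_m$ with $|B_j|=2^j$. Vehicle $i$ may charge at rates in $[0,1]$ on
$B_{i-1}\cup B_i$ and is absent otherwise. It starts at rate $1/2$ throughout
this window, which fixes $\gamma^i$. Choose $d$ so that $y_0=1+(m-j)g$ on $B_j$.

\begin{proposition}\label{prop:double}
For this fleet and $k=\lfloor m^2/(2\eta)\rfloor$,
\[
\max_t\pi_k(t)-\max_t\pi^*(t)\ge\frac1{24\sqrt{\eta k}}.
\]
\end{proposition}
\begin{proof}
Since $\sum_j2^j(m-j)=2^{m+1}-m-2<T$, the mean $\lambda$ of $y_0$ lies in
$[1,1+g]$. Let each vehicle $i$ move the amount
\[
m\sum_{j<i}2^j\big(1+(m-j)g-\lambda\big)\in[0,2^{i-2}]
\]
evenly from $B_{i-1}$ to $B_i$. This is feasible and makes the demand constant.
Hence $y^*\equiv\lambda$.

While no rate limit is reached inside a window, $y_k$ is constant on blocks. Let
$g_i$ be its value on $B_{i-1}$ minus its value on $B_i$, and put
$g_0=g_{m+1}=0$. By \eqref{eq:kkt}, vehicle $i$ changes its rate by
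$-\frac23\eta g_i$ on $B_{i-1}$ and by $\frac13\eta g_i$ on $B_i$. One iteration
thus replaces $g_i$, for $1\le i\le m$, by
\[
\Big(1-\frac\eta m\Big)g_i+\frac\eta m\Big(\frac13g_{i-1}+\frac23g_{i+1}\Big),
\]
so the inequalities $0\le g_i\le g$ persist. In $k$ iterations each rate
therefore moves by at most $\frac23\eta kg\le\frac1{12}$. By induction, no limit
is reached up to iteration $k$.

The demand on $B_0$ has then fallen by at most $2\eta kg/(3m)\le mg/3$. It
exceeds $\lambda$ by at least $(2m/3-1)g\ge1/(12m)$. Finally
$\eta k\ge m^2/2-1\ge m^2/4$.
\end{proof}

The horizon in this example is exponential in $\sqrt{\eta k}$. By
Theorem~\ref{thm:log}, a horizon polynomial in $\eta k$ would not suffice.

\subsection{Identical chargers and a linear background demand}\label{sec:ramp}
Let $m=T=n$ be a multiple of $4$. All vehicles may charge at rates in $[0,1]$ in
all slots. Take $\gamma^i=i$ and $d(t)=t$, and start from uniform charging,
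$x_0^i(t)=i/n$.

\begin{proposition}\label{prop:ramp}
This problem has a unique minimizer. There is an absolute constant $c_0>0$ such
that, whenever $1\le\eta k\le(n/288)^3$,
\[
\rho(x_k)\ge\frac{c_0}{(\eta k)^{1/3}},\qquad
\Delta(x_k)\ge\frac{c_0}{(\eta k)^{4/3}},\qquad
\max_t\pi_k(t)-\max_t\pi^*(t)\ge\frac{c_0}{(\eta k)^{2/3}}.
\]
\end{proposition}
\begin{proof}
Let $x^{*i}(t)=1$ for $t\le i$ and $x^{*i}(t)=0$ otherwise. This schedule has
constant demand, so it is optimal. If $x$ is any minimizer, then $x-x^*$ has
zero row and column sums, and
\[
\sum_{i,t}\big(t-i-\tfrac12\big)\big(x^i(t)-x^{*i}(t)\big)=0 .
\]
Every term is non-negative, so $x=x^*$.

Put $u_k=y_k-y^*$. It has mean zero and mean square $\Delta(x_k)$. We claim that
$u_k$ is non-decreasing in $t$ and that each $x_k^i$ is non-increasing in $t$.
This holds for $k=0$. Suppose that it holds for $k$. By \eqref{eq:kkt},
$x_{k+1}^i(t)$ is the projection of $x_k^i(t)+\eta(\mu^i-y_k(t))$ on $[0,1]$.
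Hence, for $s<t$,
\begin{equation}\label{eq:mono}
0\le x_{k+1}^i(s)-x_{k+1}^i(t)\le x_k^i(s)-x_k^i(t)+\eta\big(u_k(t)-u_k(s)\big).
\end{equation}
Averaging over $i$ gives $u_{k+1}(t)-u_{k+1}(s)\ge(1-\eta)(u_k(t)-u_k(s))\ge0$,
which proves the claim.

Put $K=(\eta k)^{1/3}$ and $v=\eta\sum_{j<k}u_j$. Summing \eqref{eq:mono} over
the iterations gives $x_k^i(s)-x_k^i(t)\le v(t)-v(s)$ for $s<t$. By
Theorem~\ref{thm:cost} and $|u_0|\le\frac12$, the root mean square of $v$ is at
most $\frac12+3\sqrt7K\le9K$. Since $v$ is monotone, $|v(t)|\le18K$ for
$n/4<t\le3n/4$.

Let $\ell=\lfloor n/(288K)\rfloor$, so that $\ell\ge n/(576K)$. Consider the
pairs $(i,t)$ with $n/4+\ell\le i\le3n/4-\ell$ and $i-\ell<t\le i$. There are at
least $\ell n/4$ of them. Each has $x^{*i}(t)=1$ and $x^{*i}(t+\ell)=0$, so
\[
|x_k^i(t)-x^{*i}(t)|+|x_k^i(t+\ell)-x^{*i}(t+\ell)|\ge1-\big(v(t+\ell)-v(t)\big).
\]
Each $t$ occurs in at most $\ell$ pairs, and the sum of $v(t+\ell)-v(t)$ over
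the values of $t$ that occur is at most $36K\ell$. The right-hand sides
therefore add up to at least $\ell n/4-36K\ell^2\ge\ell n/8$. The left-hand
sides involve at most $2\ell n$ entries of $x_k-x^*$, each of them once. By the
Cauchy--Schwarz inequality, $\|x_k-x^*\|^2\ge\ell n/128$, and so
$\rho(x_k)\ge1/(128\cdot576\,K)$.

Lemma~\ref{lem:eb} now gives $e(x_k)\ge\rho(x_k)^2/2$ and
$\Delta(x_k)\ge e(x_k)^2$. Since $u_k$ has mean zero,
$\max_tu_k(t)\ge e(x_k)/2$.
\end{proof}

Thus this simple fleet follows both rates of Theorem~\ref{thm:cost} for a number
of iterations of order $n^3$.

\section{Concluding remarks}\label{sec:concl}
Over all fleets and horizons, and for tariffs with bounded $\kappa$, the
worst-case errors of \eqref{eq:alg} have order $k^{-1/2}$ for the peak,
$k^{-4/3}$ for the cost and $k^{-1/3}$ for the schedules in mean square. We have
not optimized the constants, and that of Theorem~\ref{thm:peak} is too large to
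predict practical iteration counts.

Three questions remain open. We have not determined the right power of the
logarithm in Theorem~\ref{thm:log}, although Proposition~\ref{prop:double} shows
that it is at least $1/3$. Theorem~\ref{thm:peak} controls averages of the
highest and lowest prices, but not $|\pi_k(t)-\pi^*(t)|$ at an individual slot.
Finally, our analysis does not cover coefficients $c$ below the threshold of
Assumption~\ref{as:c}.

\appendix
\subsubsection*{Proof of Lemma \ref{lem:eb}}
Optimality of $y^*$ gives $\sum_tp(t)y^*(t)(y(t)-y^*(t))\ge0$. Hence
$\Delta(x)\ge\frac1T\sum_tp(t)(y(t)-y^*(t))^2$, and
$e(x)^2\le\kappa\Delta(x)$ follows from the Cauchy--Schwarz inequality.

For the other inequality, choose $x^*\in X^*$ closest to $x$ in the $\ell_1$
norm, and put $G=x-x^*$. Draw an arc from slot $s$ to slot $t$ if
$G^i(s)>0>G^i(t)$ for some vehicle $i$. Suppose that there is a directed cycle.
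For each of its arcs, with the corresponding vehicle, raise $x^{*i}(s)$ and
lower $x^{*i}(t)$ by one common small amount. This preserves the row and column
sums and moves every affected entry towards $x$. The result is a minimizer
closer to $x$, a contradiction. We may therefore renumber the slots so that all
arcs go forward.

For each $i$ there is now a half-integer $b_i$ such that $G^i(t)\ge0$ for
$t<b_i$ and $G^i(t)\le0$ for $t>b_i$. The mass of $|G^i|$ on each side is
$\sigma_i=\frac12\|G^i\|_1$. Spread $|G^i(t)|$ uniformly over
$[t-\frac12,t+\frac12]$. The resulting function is at most one, so its first
moment about $b_i$ on each side is at least $\sigma_i^2/2$. Thus
\[
\sigma_i^2\le\sum_t|t-b_i|\,|G^i(t)|=-\sum_t\Big(t-\frac{T+1}2\Big)G^i(t),
\]
where we used $\sum_tG^i(t)=0$. Since $\sum_iG^i=m(y-y^*)$, summing over $i$
gives $\sum_i\sigma_i^2\le mT^2e(x)/2$. Hence
\[
\dist(x,X^*)^2\le\|G\|^2\le\|G\|_1=2\sum_i\sigma_i\le mT\sqrt{2e(x)}.
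\]
\qed

\subsubsection*{Proof of Theorem \ref{thm:cost}}
Let $\|\delta\|_h^2=\sum_{i,t}h(t)\delta^i(t)^2$. Assumption~\ref{as:c} and
$m\ge2$ give $h(t)\ge p(t)$ and $1/(2\eta)\le h(t)\le1/\eta$. The point
$x_{k+1}$ minimizes over $X$ the function
\[
\tilde f(z)=f(x_k)+\nabla f(x_k)^\top(z-x_k)+\|z-x_k\|_h^2 .
\]
The second-order term of $f$ is $\sum_t\frac{p(t)}m(\sum_i\delta^i(t))^2$, which
lies in $[0,\|\delta\|_h^2]$. Thus $f(z)\le\tilde f(z)\le f(z)+\|z-x_k\|_h^2$.
Also $\tilde f(z)\ge\tilde f(x_{k+1})+\|z-x_{k+1}\|_h^2$ for $z\in X$. Therefore
\[
f(x_{k+1})+\|x_{k+1}-z\|_h^2\le f(z)+\|x_k-z\|_h^2\qquad\text{for all }z\in X.
\]
Taking $z=x_k$ shows that $f(x_k)$ is non-increasing. Taking $z\in X^*$ shows
that $\|x_k-z\|_h$ is non-increasing and, after summation, that
\begin{equation}\label{eq:restart}
\Delta(x_k)\le\frac{\rho(x_j)}{\eta(k-j)}\qquad(0\le j<k).
\end{equation}

We prove the cost bound by induction. For $k=1$ it follows from
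\eqref{eq:restart} and $\rho\le1$. If it holds at iteration $j\ge1$, then
Lemma~\ref{lem:eb} gives
\begin{equation}\label{eq:rho}
\rho(x_j)\le\sqrt2\,\big(\kappa\Delta(x_j)\big)^{1/4}
\le\sqrt2\,7^{1/4}\kappa^{1/3}(\eta j)^{-1/3}.
\end{equation}
For $k\ge2$ take $j=\lfloor k/2\rfloor\ge k/3$ in \eqref{eq:restart}. The
induction closes because $2\sqrt2\cdot7^{1/4}\cdot3^{1/3}<7$.

By compactness the iterates have a limit point $x_\infty$, which lies in $X^*$.
Since $\|x_k-x_\infty\|_h$ is non-increasing, $x_k\to x_\infty$. For $z\in X^*$
we have $\|x_\infty-z\|_h\le\|x_k-z\|_h$, and so
$\|x_k-x_\infty\|_h\le2\|x_k-z\|_h$. Hence
$\|x_k-x_\infty\|^2\le8mT\rho(x_k)$. The second bound follows from
\eqref{eq:rho}, because $8\sqrt2\cdot7^{1/4}<19$. \qed

\subsubsection*{Proof of Theorem \ref{thm:log}}
Fix $\epsilon\in(0,1]$, and put $s=\max_t\pi^*(t)+\epsilon$ and
$E_k=\int(\pi_k-s)_+^2$. We first show that
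\begin{equation}\label{eq:E}
\big(1+\eta\epsilon^{3/2}/125\big)E_{k+1}\le E_k .
\end{equation}
In the notation of Lemma~\ref{lem:step}, let $u=(\pi_{k+1}-s)_+$,
$\zeta^i=(z^i-s)_+$ and $\nu_i=(\mu^i-s)_+$. Then $\|\zeta^i\|^2\le E_k$ and
\[
E_{k+1}=\int u(\hat\pi-s)
\le(1-\eta)\int u(\pi_k-s)_++\frac\eta m\sum_i\int u\zeta^i
\le\frac{E_{k+1}+E_k}2-\frac\eta{2m}\sum_i\|u-\zeta^i\|^2 .
\]
Call $(i,t)$ an \emph{edge} if $t\in U^i$ and $u(t)>\nu_i$, or if $t\in V^i$ and
$u(t)<\nu_i$. Its \emph{length} is $|u(t)-\nu_i|$. By Lemma~\ref{lem:step},
$|u-\zeta^i|$ is at least this length on $J_t'$. Writing $\Sigma$ for the sum of
the squared lengths of all edges, we get $E_k-E_{k+1}\ge\eta\Sigma/m$.

An edge \emph{crosses} the level $w>0$ if
$\min\{u(t),\nu_i\}\le w<\max\{u(t),\nu_i\}$. Let $S=\{t:u(t)>w\}$ and
$N(w)=\sum_{t\in S}1/p(t)$. By \eqref{eq:F}, $\sum_{t\in S}F^i(t)$ is at most
$|S\cap U^i|$ and at most $|V^i\setminus S|$. If $\nu_i\le w$, every slot in the
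first set gives a crossing edge. If $\nu_i>w$, every slot in the second set
does. The number of edges crossing $w$ is therefore at least
\[
\sum_i\sum_{t\in S}F^i(t)=m\sum_{t\in S}\frac{\pi_{k+1}(t)-\pi^*(t)}{p(t)}
\ge m\epsilon N(w).
\]

Put $\tau=\sqrt\epsilon/20$. Let $n_1(w)$ be the number of vehicles with
$|\nu_i-w|\le\tau w$, and $n_2(w)$ the number of slots with $|u(t)-w|\le\tau w$.
At most $n_1(w)n_2(w)$ of the edges crossing $w$ have length at most $\tau w$.
Moreover,
\[
\int_0^\infty n_1(w)\frac{dw}w\le m\ln\frac{1+\tau}{1-\tau}\le3\tau m,\qquad
\int_0^\infty w\,n_2(w)\,dw=\frac{2\tau}{(1-\tau^2)^2}\sum_tu(t)^2
\le3\tau E_{k+1}.
\]
Let $W=\{w>0:n_1(w)\le12\tau m\}$. Its complement has measure at most $1/4$ with
respect to $dw/w$. Since $w^2N(w)\le E_{k+1}$ and
$\int_0^\infty wN(w)\,dw=E_{k+1}/2$, we have $\int_WwN(w)\,dw\ge E_{k+1}/4$. The
number $\Sigma$ is the integral over $w$ of the total length of the edges
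crossing $w$. Hence
\[
\Sigma\ge\int_W\tau w\big(m\epsilon N(w)-12\tau m\,n_2(w)\big)\,dw
\ge\tau m\Big(\frac\epsilon4-36\tau^2\Big)E_{k+1}
=\frac{m\epsilon^{3/2}}{125}E_{k+1},
\]
which proves \eqref{eq:E}.

Let $P_k=\max_t\pi_k(t)-\max_t\pi^*(t)$. Every $J_t$ has length at least one, so
$P_k\le\epsilon+\sqrt{E_k}$. If $P_j\le3\epsilon$, then
$E_j\le4\epsilon^2\kappa T$. By \eqref{eq:E}, after
$\lceil126\ln(16\kappa T)/(\eta\epsilon^{3/2})\rceil$ further iterations we have
$E_k\le\epsilon^2/4$, and hence $P_k\le3\epsilon/2$.

Since $P_0\le1$, we may apply this with $\epsilon=2^{-r}/3$ for $r=0,\dots,R-1$.
The iteration counts are bounded by a geometric series, and $P_k$ is
non-increasing. Thus $P_k\le2^{-R}$ whenever
$\eta k\ge C_1\,2^{3R/2}\ln(16\kappa T)$, where $C_1$ is an absolute constant.
Together with $P_k\le1$, this proves the theorem. \qed

\end{document}
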